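\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{2mm}{3mm}\vspace{4mm}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\bE{\mathbf{E}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}
\def\cM{\mathcal{M}}\def\cR{\mathcal{R}}\def\cX{\mathcal{X}}\def\cE{\mathcal{E}}

\title{Time-Uniform Filtering with Estimated Parameters and Rough Sensors in Environmental Pollution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats a river pollution model: a stochastic partial differential equation driven by a Poisson point source of unknown location and intensity, observed through a bounded function $h$ in Gaussian noise. If $h$ is continuous and the initial mass has moments of all orders, the filter computed with any consistent estimator converges to the optimal filter in mean square, uniformly in time and not merely on time average. No modulus of continuity is needed. If the station responds to the source, $h$ may also have a null set of discontinuities not containing the origin. For a deterministic initial state, and a station other than a point sensor at the source, we bound the error near the true parameter through the modulus of continuity of $h$. The bound is linear in the parameter error when $h$ is Lipschitz.
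\end{abstract}

\section{Introduction}
We study the long-time accuracy of a filter that monitors a pollutant whose source has to be estimated. A chemical enters the river $[0,1]$ at a point $\beta\in(0,1)$, at the jump times $\tau$ of a Poisson process $N$ of intensity $\lambda>0$. In the model of Kallianpur and Xiong \cite{KX}, its concentration solves
\[
dU_t=(a\partial_x^2U_t+b\partial_xU_t-\alpha U_t)\,dt+\delta_\beta\,dN_t,\qquad a,\alpha>0,
\]
with Neumann boundary conditions. The solution is understood in the space $\cX$ of finite measures on $[0,1]$, as
\[
U_t=P_tU_0+\sum_{\tau\le t}P_{t-\tau}\delta_\beta,\qquad
(P_t\nu)(dx)=e^{-\alpha t}\int p_t(y,x)\,\nu(dy)\,dx .
\]
Here $p_t$ is the transition density of the reflected diffusion generated by $a\partial_x^2+b\partial_x$. We take the sampling interval as the unit of time. A station records
\[
Y_j=h(\langle U_j,\phi_0\rangle)+\varepsilon_j,\qquad j=1,2,\dots,
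\]
where the $\varepsilon_j$ are standard normal, and $U_0,N,\varepsilon_1,\varepsilon_2,\dots$ are independent.

Let $\theta_0=(\beta_0,\lambda_0)$ be the true value of $\theta=(\beta,\lambda)$. The response of the station to one release is $g_\beta(t)=\langle P_t\delta_\beta,\phi_0\rangle$, and we put $g=g_{\beta_0}$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $\phi_0$ is a bounded Borel function or a Dirac mass, and $U_0([0,1])$ has finite moments of all orders.
\item[(A2)] $h$ is bounded and Borel. Either $h$ is continuous, or else $g\not\equiv0$ and $h$ is continuous at $0$ and almost everywhere.
\end{itemize}
The second case of (A2) includes detectors and quantizers with nonzero thresholds.

Let $\Pi_j$ be the conditional law of $U_j$ given $Y_1,\dots,Y_j$. Let $\Pi^\theta_j$ be the filter computed from the same data and initial law, but with parameter $\theta$. Liang, Xiong and Zhao \cite{LXZ} constructed moment estimators $\hat\theta_n$ from $n$ observations. Their main result, Theorem 3.7 in the numbering of the arXiv version, states that for bounded continuous $h$ and $\phi\in C_b(\cX)$,
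\begin{equation}\label{old}
\frac1k\sum_{j=1}^k\big|\langle\Pi_j^{\hat\theta_n},\phi\rangle-\langle\Pi_j,\phi\rangle\big|^2\to0
\quad\mbox{in probability as }n,k\to\infty,\ n\le k.
\end{equation}
Our main result, Theorem \ref{main}, removes the time average. Under (A1) and (A2), every consistent estimator satisfies
\begin{equation}\label{new}
\lim_{n\to\infty}\ \sup_{j\ge1}\ \EE\big|\langle\Pi_j^{\hat\theta_n},\phi\rangle-\langle\Pi_j,\phi\rangle\big|^2=0,\qquad\phi\in C_b(\cX).
\end{equation}
The estimator may depend in any way on the data being filtered. The moment condition in (A1) is the only hypothesis that \cite{LXZ} does not state. If moreover $U_0$ is deterministic and $\phi_0\ne\delta_{\beta_0}$, then in the bounded Lipschitz distance and for all $\theta$ near $\theta_0$,
\begin{equation}\label{rate}
d(\Pi_j^\theta,\Pi_j)\le K_j\big(|\theta-\theta_0|+\omega(|\beta-\beta_0|)\big),\qquad
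\sup_j\EE K_j^p<\infty\ \mbox{ for all }p\ge1,
\end{equation}
where $\omega(s)=\sup_{|x-x'|\le s}|h(x)-h(x')|$.

The argument of \cite{LXZ} follows Budhiraja and Kushner \cite{BK} and needs a unique invariant measure for the signal-filter pair. In the arXiv version this is derived from convergence of the signal in total variation, which does not hold (Remark \ref{sing}). Tail triviality is no substitute in general, by an example of van Handel \cite{vH}. We therefore make no use of (\ref{old}). Time-uniform perturbation bounds are classical for mixing kernels; see Del Moral and Guionnet \cite{DG} and Le Gland and Oudjane \cite{LO}. The recent bounds of Gonz\'alez et al.\ \cite{GACM} and of Del Moral and Gerber \cite{DMG} rely on contraction in total variation or on local minorization. The closest result for singular signals is that of Tong and van Handel \cite[Theorem 4.14]{TvH}. It gives qualitative stability with respect to the initial law, from a coupling along which the Hellinger distances between the observation laws are square summable. For the synchronous coupling of our model this calls for a condition like $\sum_j\omega(e^{-\alpha j})^2<\infty$, which continuity does not provide.

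The new point is a coupling that needs no such summability. We split each likelihood factor into a Lipschitz part and a small rough remainder. When the product is expanded, the rough factors occur at a sparse set of times. At these times we make two signals give \emph{exactly} the same reading, by shifting some earlier release times.

Several ideas are borrowed. The splitting is of Doeblin type, and resembles the reduction of noisy leakage to random probing by Duc, Dziembowski and Faust \cite{DDF}. Varying jump times goes back to Carlen and Pardoux \cite{CP}. Absorbing an initial perturbation into the noise is the strategy of Hairer and Mattingly \cite{HM}. Theorem \ref{series} is in the tradition of Fuchs' theorem on gap series \cite{Fu} and of the Remez inequality of Borwein and Erd\'elyi \cite{BE}. The final telescoping argument is as in \cite{DG}.

Section 2 deals with the estimators and gives first bounds on the approximating filter. Section 3 constructs the shift of the release times. Section 4 proves that the filter forgets its past and derives the main result.

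\section{Statistical estimation}
For a signed measure put $\|\nu\|=\sup\{\langle\nu,f\rangle:|f|\le1,\ \mathrm{Lip}f\le1\}$. This is the mass when $\nu\ge0$. A \emph{test function} is a 1-Lipschitz $\phi:\cX\to[-1,1]$, and $d(\Pi,\Pi')$ is the supremum of $\langle\Pi-\Pi',\phi\rangle$ over test functions. We write $\rho=e^{-\alpha}$ and $\|h\|=\sup|h|$. Positive constants $c,C$ may change from line to line.

The eigenfunction expansion of $p_t$ gives, for $t>0$,
\[
g_\beta(t)=\sum_{m\ge0}c_m(\beta)e^{-\gamma_mt},\qquad
\gamma_0=\alpha,\quad\gamma_m=\alpha+\frac{b^2}{4a}+a\pi^2m^2\quad(m\ge1),
\]
with $|c_m|\le C$ and $|c_m'|\le C(1+m)$. It also gives, for $t\ge1/2$ and $\nu\in\cX$,
\begin{equation}\label{heat}
|\langle P_t\nu,\phi_0\rangle|\le C\rho^t\|\nu\|,\qquad
|g'(t)|+|\partial_\beta g_\beta(t)|+\|\partial_tP_t\delta_\beta\|\le C\rho^t .
\end{equation}
Synchronous coupling of reflected diffusions gives $\|P_t\delta_\beta-P_t\delta_{\beta_0}\|\le\rho^t|\beta-\beta_0|$ for all $t\ge0$.

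The symbols $\PP,\EE$ refer to the true signal and the data. On an auxiliary space with probability $\bP$ we take a copy $\tilde U_0$ of $U_0$ and an independent Poisson process of intensity $\lambda_0$. From now on $N$ and $\tau$ refer to this process. Put
\begin{gather*}
\tilde U^\theta_j=P_j\tilde U_0+\sum_{\tau<j}P_{j-\tau}\delta_\beta,\quad
X^\theta_j=\langle\tilde U_j^\theta,\phi_0\rangle,\quad
Z_j=\sum_{\tau<j}g(j-\tau),\quad V_j=\sum_{\tau<j}\rho^{j-\tau},\\
\Lambda^\theta_j=(\lambda/\lambda_0)^{N_j-N_{j-1}}e^{\lambda_0-\lambda}
\exp\{Y_jh(X_j^\theta)-\tfrac12h^2(X_j^\theta)\}.
\end{gather*}
Let $\pi_j^\theta$ be the probability proportional to $\Lambda_1^\theta\cdots\Lambda_j^\theta\,\bP$. By the Bayes formula, $\Pi_j^\theta$ is the law of $\tilde U^\theta_j$ under $\pi_j^\theta$, and $\Pi_j=\Pi_j^{\theta_0}$.

We restrict $\theta$ to a small closed ball around $\theta_0$, on which $g_\beta\not\equiv0$ if $g\not\equiv0$. Each $g_\beta$ is analytic and tends to $0$. So if $g_\beta\not\equiv0$, then $X_j^\theta$ has a density on $\{N_j>0\}$. On $\{N_j=0\}$ it does not depend on $\theta$. By (A2) and dominated convergence, $\theta\mapsto\Pi_j^\theta$ is continuous. For the same reason, the suprema over $\theta$ below are measurable.

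Put $\bar Y_j=1+\|h\|+|Y_j|$ and $\Xi_j=\sum_{k\le j}\rho^{j-k}\bar Y_k$. Since $\bar Y_k\le C+|\varepsilon_k|$, we have $\sup_j\EE e^{q\Xi_j}<\infty$ for every $q$.

\begin{theorem}\label{tight}
For every $q>0$ there is $C$ such that $\pi_j^\theta(e^{qV_j})\le e^{C\Xi_j}$ for all $j$ and $\theta$.
\end{theorem}
\pf The logarithm of the $j$-th observation factor has oscillation at most $2\|h\|\bar Y_j$, and $V_j\le\rho V_{j-1}+N_j-N_{j-1}$. Jensen's inequality gives $\pi_j^\theta(e^{qV_j})\le e^{C\bar Y_j}\pi^\theta_{j-1}(e^{qV_{j-1}})^\rho$. Now iterate.\qed

The next theorem extracts what we need from (A2). Let $o_\delta(x)$ be the oscillation of $h$ on $(x-\delta,x+\delta)$.

\begin{theorem}\label{osc}
\begin{itemize}
\item[(i)] For every $A>0$ there are $\delta,C>0$ with $\bE\exp\{A\sum_{k\le s}o_\delta(Z_k)\}\le Ce^{s/2}$ for all $s$.
\item[(ii)] As $i\to\infty$ and $\delta\to0$ jointly,
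\[
\EE\sup_{|\theta-\theta_0|\le\delta}\pi_i^\theta\Big(|h(X_i^\theta)-h(Z_i)|+(\rho^i\|\tilde U_0\|)\wedge2\Big)\to0.
\]
\end{itemize}
\end{theorem}
\pf For $k>m$ write $Z_k=Z_k'+Z_k''$, where $Z_k''$ comes from the releases after time $k-m$. Then $|Z_k'|\le C\rho^mV_{k-m}$, while $Z_k''$ is a copy of $Z_m$ independent of the earlier releases. The law of $Z_m$ is absolutely continuous off the origin, and $o_\delta\to0$ boundedly and almost everywhere. Hence, for fixed $m$ and $r$,
\begin{equation}\label{ac}
\lim_{\delta\to0}\ \sup_{|x|\le r}\bE[o_\delta(x+Z_m);Z_m\ne0]=0.
\end{equation}

(i) For $\delta\le r$ and $k>m$,
\[
o_\delta(Z_k)\le o_{2r}(0)+Cr^{-1}\rho^mV_{k-m}+o_\delta(Z_k)1_{\{|Z_k'|\le r,\ Z_k''\ne0\}}.
\]
Choose $r$ with $Ao_{2r}(0)\le1/6$. By the Cauchy--Schwarz inequality, it suffices to bound by $Ce^{s/3}$ the exponential moment of order $2A$ of each remaining sum. For the second term this holds when $m$ is large, since $\sum_{k\le s}V_k\le N_s/(1-\rho)$. For the third, apply H\"older's inequality over the residue classes modulo $m$, condition successively within each class, and choose $\delta$ by (\ref{ac}).

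(ii) Fix $m<i$. The density of $\pi_i^\theta$ with respect to $\pi^\theta_{i-m}$ is at most
\begin{equation}\label{dens}
\exp\Big\{C\sum_{i-m<k\le i}\bar Y_k+C(N_i-N_{i-m})\Big\}.
\end{equation}
The law of $\tilde U_0$ under $\pi^\theta_i$ has density at most $\exp\{C\sum_{k\le i}\bar Y_k\}$ with respect to its prior law. Let $\Omega_0=\{V_{i-m}\le\rho^{-m/2},\ \|\tilde U_0\|\le\rho^{-i/2}\}$. Theorem \ref{tight} and a high moment of $\|U_0\|$ give
\[
\EE\sup_\theta\pi^\theta_i(\Omega_0^c)\le C\exp\{Cm-\rho^{-m/2}\}+Ce^{-i}.
\]
On $\Omega_0$ we have $|Z_i'|\le C\rho^{m/2}$ and, by (\ref{heat}),
\[
|X_i^\theta-Z_i|\le C(\rho^{i/2}+\delta)+\sum_{i-m<\tau<i}\ \sup_{|\beta-\beta_0|\le\delta}|g_\beta-g|(i-\tau).
\]
Under $\pi_{i-m}^\theta$ the law of the last sum is free of $i$, $\theta$ and the data, and the sum tends to $0$ in probability with $\delta$. So, for any fixed $\delta'>0$, we may bound $|h(X^\theta_i)-h(Z_i)|$ by $o_{\delta'}(Z_i)$ in the limit. By (\ref{ac}) and (\ref{dens}), the contribution of $\Omega_0\cap\{Z_i''\ne0\}$ vanishes as $\delta'\to0$. That of $\Omega_0\cap\{Z_i''=0\}$ is at most $o_{C\rho^{m/2}+\delta'}(0)$. Finally let $m\to\infty$.\qed

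For use with (\ref{rate}), we record the speed of the moment estimators of \cite{LXZ}. Let $\mathsf m(\theta)$ be the vector of the first two stationary moments of the observations.

\begin{theorem}\label{est}
Let $h$ be H\"older continuous, and let $\mathsf m$ have an invertible derivative at $\theta_0$. Suppose that $\hat\theta_n$ is consistent and solves $\mathsf m(\hat\theta_n)=n^{-1}\sum_{i\le n}(Y_i,Y_i^2)$ with probability tending to one. Then $\hat\theta_n-\theta_0=O_P(n^{-1/2})$.
\end{theorem}
\pf For $m\le i$, keeping only the releases of the last $m$ time units changes $(Y_i,Y_i^2)$ by $O(e^{-cm})$ in $L^2$. So its bias is $O(e^{-ci})$ and its covariances decay geometrically. Hence $\mathsf m(\hat\theta_n)-\mathsf m(\theta_0)=O_P(n^{-1/2})$. Near $\theta_0$ we have $|\mathsf m(\theta)-\mathsf m(\theta_0)|\ge c|\theta-\theta_0|$.\qed

\begin{remark}\label{sing}\rm
For $U_0=0$, the law of $U_j$ is singular to the invariant law for every $j$. Indeed, infinitely many eigenfunctions do not vanish at $\beta_0$, and for these $m$ the mode $\sum_{\tau<j}e^{-\gamma_m(j-\tau)}$ is a function of the state. After $k$ releases, $k+1$ such modes lie in a fixed Lebesgue null set. In the stationary regime they have a joint density, because $\det(e^{\gamma_m\tau_l})\neq0$ for distinct $\tau_l$. Thus formula (3.4) in the arXiv version of \cite{LXZ} fails.
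\end{remark}

\section{Shifting the release times}
Let $I=(0,1/2)$. Let $\cE$ be the space of series $F(z)=p+\sum_mp_me^{\gamma_mz}$ with real coefficients such that
\[
\cM_F(t)=|p|+\sum_m|p_m|e^{\gamma_mt}<\infty\qquad\mbox{for }t<1.
\]
The estimates below are uniform over $\cE$. This is why no nondegeneracy of $\phi_0$ is required.

\begin{theorem}\label{series}
There are $x_0,C$ such that, for $F\in\cE$ and $x\ge x_0$, the following hold for all $t\in I$ outside a set of measure at most $Cx^{-1/4}$.
\begin{itemize}
\item[(i)] If $\cM_F(t)\ge e^x$, then $|F(t)|\ge\cM_F(t)^{1/4}$.
\item[(ii)] $|F(t)|\ge e^{-x}\cM_F(0)$.
\item[(iii)] $|F(z)|\le e^3\max\{|F(t)|,|F(t)|^{0.9}\}$ for complex $z$ with $|z-t|\le(x+4\log^+|F(t)|)^{-5}$.
\end{itemize}
\end{theorem}
\pf Assume $F\not\equiv0$. For $X=x,2x,4x,\dots$ define the intervals
\[
I_X=\{t\in I:\cM_F(t)<e^{2X}\},\qquad I_X'=\{t\in I:t+X^{-1/4}\in I_X\}.
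\]
We discard all the sets $I_X\setminus I_X'$, whose total measure is at most $Cx^{-1/4}$.

(i) On $I_X'$ the terms with $\gamma_m>2X^{5/4}$ contribute at most $1$ to $\cM_F$. The remaining sum $F_0$ has $q\le CX^{5/8}$ terms, counting the constant. A nonzero real exponential sum with $q$ terms has fewer than $q$ real zeros. Therefore
\[
\{t\in I_X':\cM_F(t)\ge e^X,\ |F_0(t)|\le2e^{X/2}\}
\]
is a union of at most $2q+1$ intervals.

Suppose one of them has length at least $X^{-2}$. Then it contains points $t_0+k\sigma$, $0\le k<q$, with $\sigma=X^{-3}$. The operator $f\mapsto f(\cdot+\sigma)-e^{\gamma\sigma}f$ kills $e^{\gamma t}$, and $q-1$ such operators isolate any one term of $F_0$. As the exponents are separated, each term is at most $(CX^3)^qe^{X/2}$ in modulus at $t_0$. For large $X$ this contradicts $\cM_F(t_0)\ge e^X$.

So the displayed set has measure at most $C/X$, and we discard it. A remaining $t$ with $e^X\le\cM_F(t)<e^{2X}$ satisfies $|F(t)|\ge e^{X/2}\ge\cM_F(t)^{1/4}$.

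(ii) Apply (i) to $e^xF/\cM_F(0)$.

(iii) Let $f\not\equiv0$ be analytic near the closed unit disc, with $|f|<1$ on the disc. We claim that for $r\le1/4$,
\begin{equation}\label{bla}
\int_{-1/2}^{1/2}\ \sup_{|z-t|\le r}\frac{\log|f(z)/f(t)|}{-\log|f(t)|}\,dt\le C\sqrt r.
\end{equation}
Write $-\log|f|=v-\sum_\zeta\log|B_\zeta|$, where $v\ge0$ is harmonic and the $B_\zeta$ are the Blaschke factors of the zeros in the open disc. Put $\mu=v(0)+\sum_\zeta(1-|\zeta|)$. By Harnack's inequality and $1-|B_\zeta(t)|^2\ge c(1-|\zeta|)$, the denominator is at least $c\mu$. We have $|B_\zeta'|\le C(1-|\zeta|)$ on $|z|\le3/4$ and $|B_\zeta(t)|\ge|t-\zeta|/2$. So the numerator is at most
\[
Crv(0)+\sum_\zeta\log\Big(1+\frac{Cr(1-|\zeta|)}{|t-\zeta|}\Big).
\]
Use $\log(1+s)\le s$ when $|\zeta|\ge3/4$, and $\log(1+s)\le\sqrt s$ otherwise. The integral of this expression is then at most $C\mu\sqrt r$, which proves (\ref{bla}).

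Apply (\ref{bla}) with $r=X^{-4}$ to $f(z)=e^{-3X}F(t_0+X^{-1/4}z)$, where $t_0$ runs over a grid of mesh $X^{-1/4}/2$ in $I_X'$. By Markov's inequality, outside a subset of $I_X'$ of measure $C/X$ the ratio is at most $1/X$. That is,
\[
\log|F(z)|\le3+(1-1/X)\log|F(t)|\qquad\mbox{for }|z-t|\le X^{-5}.
\]
For a remaining $t$ take the least $X$ with $t\in I_X$. By (i), $X\le x+4\log^+|F(t)|$, and (iii) follows.\qed

A \emph{history} is a finite counting measure $u$ on $(-\infty,0]$. Its weight is $|u|=\int e^{\alpha\tau}u(d\tau)$, and the readings that follow it are
\[
X^u_k=Z_k+\int g(k-\tau)\,u(d\tau),\qquad k\ge1.
\]
Write $c_m=c_m(\beta_0)$, and let $m_*\le\infty$ be the number of nonzero $c_m$. Theorem \ref{shift} below is trivial if $m_*=0$, so we assume $m_*\ge1$ until it is proved.

Call step $i$ a \emph{candidate} if $(i-1,i]$ contains exactly one release, at a time $i-1+t_i$ with $t_i\in I$. If $m_*<\infty$, we also require that $m_*$ divide $i$. Given the set of candidates and all other releases, the positions $t_i$ are independent and uniform on $I$.

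A \emph{system} consists of integer times $R=\{s_1<\dots<s_L\}$ and candidates $B=\{i_1<\dots<i_L\}$, with $i_k\le s_k$ and $L\le m_*$. For $s\in R$, $i\in B$ and $\xi\in\ell^\infty$ put
\[
M_{si}(t)=\frac{\partial Z_s}{\partial t_i}=-g'(s-i+1-t_i)1_{\{s\ge i\}},\qquad
y_s(\xi)=\sum_mc_m\xi_me^{-\gamma_m(s-i_1+1)}.
\]
Thus $y(\xi)$ is the effect on the readings of changing the modes by $\xi$ at time $i_1-1$. Define
\[
A_i(t)=\sup_{\|\xi\|_\infty\le1}\big|(M(t)^{-1}y(\xi))_i\big|,
\]
with $A_i=\infty$ if $M$ is singular. We call $A_{i_1}$ the \emph{gain} of the system.

For a vector $w\ne0$, the series $F_w(z)=\sum_{s\in R}w_sg(s-i_1+1-z)$ lies in $\cE$. It is nonzero, because a polynomial with at most $L\le m_*$ monomials has fewer than $L$ positive zeros. Since $\sup_{\|\xi\|_\infty\le1}|w\cdot y(\xi)|=\cM_{F_w}(0)$, the map $y$ is onto, and all $A_i$ are positive.

Suppose that deleting $s_1$ and $i_1$ leaves a nonsingular or empty system. The vector $w$ of cofactors of the first column is then nonzero and free of $t_{i_1}$. By Cramer's rule the gain equals $\cM_{F_w}(0)/|F_w'(t_{i_1})|$. As $\cM_{F_w'}\ge\alpha\cM_{F_w}$, Theorem \ref{series}(ii) gives a constant $A_*$, the same for all systems, such that
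\begin{equation}\label{half}
\bP(\mbox{gain}\le A_*\mid\mbox{all variables but }t_{i_1})\ge1/2 .
\end{equation}

Call a system \emph{$\eta$-stable} at $t$ if there is a box $\prod_{i\in B}[t_i-r_i,t_i+r_i]\subset I^B$ in which every $t'$ satisfies, for all $i\in B$,
\begin{equation}\label{stable}
\eta A_i(t')\le\frac{r_i}2,\qquad|A_i(t')-A_i(t)|\le\eta^{0.1},\qquad
\Big|\frac{\det M(t')}{\det M(t)}-1\Big|\le\eta^{0.1}.
\end{equation}

\begin{theorem}\label{box}
Fix a system and $\eta\in(0,1)$, and let $t$ be uniform on $I^B$. The probability that $\max_iA_i(t)\le\eta^{-0.01}$ while the system is not $\eta$-stable is at most $CL^2\eta^{1/500}$.
\end{theorem}
\pf We may assume that $\eta$ is small and $L\le\eta^{-0.001}$. Put $\bar v_i=\eta A_i(t)\le\eta^{0.99}$ and $r_i=\bar v_i^{\,0.7}$. The box lies in $I^B$ except with probability $CL\eta^{1/2}$.

Let $M_k(z)$ be column $k$ with $t_k$ replaced by $z$, and put $f_{ik}(z)=(M(t)^{-1}M_k(z))_i$. Then $f_{ik}(t_k)=\delta_{ik}$. Fix $k$, and choose $\xi$ of norm $\eta$ such that $v=M(t)^{-1}y(\xi)$ has $|v_k|=\bar v_k$. The numerator $D_k$ in Cramer's formula $v_k=D_k/\det M$ does not involve $t_k$, so $\xi$ can be chosen free of $t_k$. Regard $\det M/D_k$ and $D_i/D_k$, $i\ne k$, as functions of the $k$-th position $z$. They belong to $\cE$, with coefficients free of $t_k$, and they equal
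\[
F_k(z)=f_{kk}(z)/v_k,\qquad F_{ik}(z)=v_iF_k(z)-f_{ik}(z).
\]
Their values at $t_k$ are $1/v_k$ and $v_i/v_k$.

Apply Theorem \ref{series}(iii) to these functions with $x=\eta^{-1/125}$, noting that $(x+4\log(1/\bar v_k))^{-5}\ge\bar v_k^{\,0.1}$. Except with probability $CL^2\eta^{1/500}$, we get for all $i,k$
\[
|f_{ik}(z)-\delta_{ik}|\le C\bar v_i^{\,0.9}/\bar v_k\qquad\mbox{for }|z-t_k|\le\bar v_k^{\,0.1}.
\]
For $t'$ in the box write $M(t)^{-1}M(t')=\mathrm{Id}+E$, so that $E_{ik}=f_{ik}(t_k')-\delta_{ik}$. The Schwarz lemma gives
\begin{equation}\label{E}
|E_{ik}|\,r_k\le C\bar v_i^{\,0.9}\bar v_k^{\,0.3}.
\end{equation}
Hence $E$ has operator norm at most $CL\eta^{0.495}\le\eta^{0.4}$ for the norm $\max_i|v_i|/r_i$. This gives the last condition in (\ref{stable}).

Now let $\|\xi\|_\infty\le\eta$ be arbitrary, $v=M(t)^{-1}y(\xi)$ and $v'=M(t')^{-1}y(\xi)=(\mathrm{Id}+E)^{-1}v$. Then $\max_i|v_i'|/r_i\le2\max_i\bar v_i^{\,0.3}\le1/2$, which is the first condition. By (\ref{E}), $|v_i'-v_i|=|(Ev')_i|\le CL\eta^{1.188}\le\eta^{1.1}$, which gives the second.\qed

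Attach to each step an independent mark $\vartheta_i$, uniform on $[A_*,A_*+1]$. We can now match readings exactly.

\begin{theorem}\label{shift}
There are $\kappa,c,C>0$ and events $\cR_s$, determined by the first $s$ steps and satisfying $\bP(\cR_s^c)\le Ce^{-cs}$, with the following property for all large integers $\ell$. Let $|u|,|u'|\le\ell^2$. Let $S$ be a finite set of integers greater than $\ell$ which is \emph{sparse}, meaning that $|S\cap[1,s]|\le\kappa s$ for all $s$. Then there is a measurable map $T$ on $\cR=\bigcap_{s\ge\ell}\cR_s$ such that
\begin{itemize}
\item[(i)] $T$ only moves positions $t_i$ of candidates, within $I$ and by at most $e^{-c(i\vee\ell)}$;
\item[(ii)] $X_s^{u'}\circ T=X_s^u$ for all $s\in S$;
\item[(iii)] $\bE[1_{\cR}\,F\circ T]\le(1+e^{-c\ell})\,\bE F$ for every $F\ge0$.
\end{itemize}
\end{theorem}
\pf If $m_*<\infty$, replace $S$ by $\{\ell',\dots,\ell'+m_*-1\}$, where $\ell'$ is the largest multiple of $m_*$ not exceeding $\ell$. The construction below then has a single cycle, ending at or after $\ell$, and moves only releases before $\ell'$. For $k\ge\ell'$, the difference $X_k^{u'}\circ T-X_k^u$ is a sum of $m_*$ exponentials with $m_*$ zeros, so it vanishes. We may therefore assume $|S|\le m_*$.

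\emph{Step 1: choosing the releases to move.} Start at $s=\max S$ and scan $i=s,s-1,\dots$. Suppose $q$ candidates have been accepted so far and $i$ is a candidate. Form the system made of these $q+1$ candidates and the last $q+1$ points of $S\cap[1,s]$. Accept $i$, and call this system accepted, if its gain is at most $\vartheta_i$. Stop as soon as the number of accepted candidates equals $|S\cap[i,s]|$, and call $[i,s]$ a \emph{cycle}. Then begin afresh at the last point of $S$ below $i$.

Suppose the accepted positions move with velocities $\dot t_i$, and put $\dot t_i=0$ for other steps. Let $\xi^i$ be the velocity of the vector of modes at time $i$, including the contribution of the history. Since $\gamma e^{-\gamma/2}\le1$,
\[
\|\xi^i\|_\infty\le\rho\|\xi^{i-1}\|_\infty+|\dot t_i|.
\]
If the readings at the times in $S$ stay constant, then the system $(R,B)$ tested at $i$ satisfies
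\begin{equation}\label{ode}
M\dot t_B=-y(\xi^{i-1}),
\end{equation}
whether or not it was accepted. For accepted $i$, with $K=1+(A_*+1)/\rho$, it follows that
\begin{equation}\label{growth}
|\dot t_i|\le(A_*+1)\|\xi^{i-1}\|_\infty,\qquad\|\xi^i\|_\infty\le\rho K\|\xi^{i-1}\|_\infty .
\end{equation}
The same recursion shows that an accepted system of size $L$ has $\max_iA_i\le K^L$.

\emph{Step 2: the events $\cR_s$.} Put $\eta_s=\rho^{s/8}$. Let $\cR_s$ be the event that, for every $S'$ with $\max S'=s$ and $|S'|\le(\kappa s)\wedge m_*$,
\begin{itemize}
\item[(a)] the scan from $s$ closes its first cycle inside $(s/2+1,s]$;
\item[(b)] each system accepted at a step $i$ of this cycle is $\eta_s$-stable and has gain at most $\vartheta_i-\eta_s^{0.1}$.
\end{itemize}
By (\ref{half}), each scanned step (divisible by $m_*$, if $m_*<\infty$) is accepted with conditional probability at least $\lambda_0e^{-\lambda_0}/4$. So for fixed $S'$ and small $\kappa$, (a) fails with probability at most $Ce^{-cs}$, with $c$ independent of $\kappa$. Take $\kappa$ so small that $K^{\kappa s}\le\eta_s^{-0.01}$. By Theorem \ref{box} and the independence of the marks, a fixed system violates (b) with probability at most $Cs^2\eta_s^{1/500}$. The number of sets $S'$ and pairs $(R,B)$ is at most $\exp\{Cs\kappa\log(1/\kappa)\}$. For small $\kappa$ a union bound gives $\bP(\cR_s^c)\le Ce^{-cs}$.

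\emph{Step 3: the map.} On $\cR$, replace $u$ by $u+\sigma(u'-u)$, $0\le\sigma\le1$, and move the accepted positions so that the readings on $S$ stay constant. The accepted set is kept fixed. This is a smooth differential equation. Its matrix is block triangular, with the last accepted system of each cycle on the diagonal.

As long as all accepted systems stay in their boxes, (\ref{growth}) remains valid by (b). Also $\|\xi^0\|_\infty\le2\ell^2$. So for any step $i$ in a cycle ending at $s\ge\ell$, (a) gives
\begin{equation}\label{small}
\|\xi^{i-1}\|_\infty+|\dot t_i|\le C\ell^2\rho^{s/2}K^{\kappa s}\le\eta_s/2 .
\end{equation}
By (\ref{ode}) and (\ref{stable}), each coordinate of each accepted system moves by at most a quarter of its radius. The solution therefore exists up to $\sigma=1$. Its endpoint defines $T$, and (i) and (ii) hold.

For a fixed accepted set, $T$ is the restriction of the time-one map of a flow, so it is injective. Differentiating (ii) shows that its Jacobian is the product over cycles of $\det M(t)/\det M(Tt)$. This is $1+O(\sum_{s\ge\ell}\eta_s^{0.1})$. By a change of variables, (iii) will follow once we show that configurations with different accepted sets have different images.

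Suppose instead that $Tt=T\tilde t$. The two configurations have the same candidates and marks. Let $i$ be the largest step at which the scans disagree, say accepted for $t$ and rejected for $\tilde t$. Both scans test the same system $(R,B)$ there, in a cycle ending at the same $s$. Follow the flow from $t$ to $Tt$, and then the other flow backwards to $\tilde t$. Along both pieces, (\ref{ode}) and (\ref{small}) hold for this system. By (\ref{stable}), the $B$-coordinates never leave its box around $t$. Its gain at $\tilde t$ is thus at most its gain at $t$ plus $\eta_s^{0.1}$, and so at most $\vartheta_i$. Then $i$ is accepted for $\tilde t$, a contradiction.\qed

\section{Stochastic filtering}
Fix a deterministic $\nu\in\cX$. The \emph{reference model} has parameter $\theta_0$ and initial state $\nu$, and is fed with the true data. Its objects carry a star. Thus $X_k^*=x_k+Z_k$, where $x_k=\langle P_k\nu,\phi_0\rangle$.

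Fix a horizon $j$. For an integer starting time $t$, put
\[
G_k(x)=\exp\{Y_{t+k}h(x+x_{t+k})-\tfrac12h^2(x+x_{t+k})\}\quad\mbox{for }1\le k\le j-t,
\]
and $G_k=1$ for $k>j-t$. Let $W_t(u)=\bE\prod_kG_k(X^u_k)$, and let $\bQ^u_t$ be the probability proportional to $\prod_kG_k(X_k^u)\,\bP$. For $t\le j$ and a test function $\phi$, put
\[
\phi^u=\phi\Big(P_j\nu+\int_{\tau\le j-t}P_{j-t-\tau}\delta_{\beta_0}\,(u+N)(d\tau)\Big),\qquad f_t(u)=\bQ_t^u(\phi^u).
\]
So $f_t(u)$ is the value at time $j$ of the reference filter started from the history $u$ at time $t$.

\begin{theorem}\label{forget}
For every $p\ge1$ there are functions $H_{ij}\ge1$ and $\Gamma_{ij}\ge0$ of the data, $i\le j$, such that for all histories and test functions
\[
\Big|\log\frac{W_i(u)}{W_i(0)}\Big|\le\log H_{ij}+|u|,\qquad|f_i(u)-f_i(0)|\le\Gamma_{ij}e^{|u|},
\]
and $\|H_{ij}^4\Gamma_{ij}\|_{L^p(\PP)}\le C(1+j-i)^{-2}$.
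\end{theorem}
\pf Let $\epsilon>0$ be small. In this proof the constants $c,c_0$ do not depend on $\epsilon$, while $C$, $\delta$ and $\ell_0$ may.

\emph{Step 1: typical data.} Fix $t\in[i,j)$. With both sums over $k\le s\wedge(j-t)$, put
\[
w_s=\exp\sum_k\big\{Y_{t+k}h(Z_k)-\tfrac12h^2(Z_k)\big\},\qquad
O_s=\sum_k\bar Y_{t+k}\big(o_{4\delta}(Z_k)+2\|h\|1_{\{k\le\delta s\}}\big).
\]
Choose $n_*$ with $\bP(N_s>n_*s)\le e^{-s}$ for all $s$, and define
\[
D_s=\cR_s^c\cup\{O_s>\epsilon s\}\cup\{N_s>n_*s\},\qquad E_s=\bigcup_{s/2\le r\le s}D_r .
\]
Let $\bP^0$ be the joint law of the auxiliary variables and of fictitious data $Y_{t+k}=h(Z_k)+\varepsilon_k$. Integrating the Gaussian variables and using Theorem \ref{osc}(i), we can choose $\delta\in(0,1)$ so that $\bE^0e^{2O_s/\epsilon}\le Ce^s$. Then $\bP^0(E_s)\le Ce^{-c_0s}$, and H\"older's inequality gives $\bE^0[e^{O_s}1_{E_s}]\le Ce^{-c_0s/2}$.

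Call the pair $(t,s)$ \emph{typical} if
\begin{equation}\label{typ}
\bE[w_se^{O_s}1_{E_s}]\le e^{-c_0s/4}\,\bE w_s\qquad\mbox{and}\qquad\bar Y_{t+1}\le s.
\end{equation}
By the Bayes formula and Markov's inequality, this fails with $\bP^0$-probability at most $Ce^{-c_0s/4}$.

For the true data, (A1) gives $\PP(\|U_t\|>\rho^{-\delta s/2})\le Ce^{-s}$. Off this event, and for large $s$, we have $|\langle P_kU_t,\phi_0\rangle|\le\delta$ for $k>\delta s$. Given $U_t$, the observations in the window then have a density with respect to their $\bP^0$-law whose second moment is at most
\[
\bE\exp\sum_k\big|h(Z_k+\langle P_kU_t,\phi_0\rangle)-h(Z_k)\big|^2\le\bE^0e^{2O_s}\le Ce^{\epsilon s}.
\]
By the Cauchy--Schwarz inequality, $(t,s)$ is atypical with $\PP$-probability at most $Ce^{-cs}$. Let $\ell^*$ be the least $\ell$ such that all pairs with $i\le t<j$ and $s\ge\ell$ are typical. With $n=1+j-i$,
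\begin{equation}\label{lstar}
\PP(\ell^*>\ell)\le Cne^{-c\ell}.
\end{equation}

In Steps 2--4 the data are fixed and $\ell\ge\ell^*\vee\ell_0$, with $\ell_0$ large. In particular $\bar Y_k\le\ell$ for $i<k\le j$. Call $u$ \emph{moderate} if $|u|\le\ell^2$, and put $H=4e^{\epsilon\ell}$. We prove by backward induction on $t\ge i$ that
\begin{equation}\label{harnack}
W_t(u)\le HW_t(u')\qquad\mbox{for all moderate }u,u'.
\end{equation}
For $t\ge j$ we have $W_t=1$. Let $t<j$, and assume (\ref{harnack}) at all later times.

\emph{Step 2: bad configurations have small posterior probability.} Let $u$ be moderate. For $k>\delta\ell$ we have $|X_k^u-Z_k|+|x_{t+k}|\le\delta$. Hence
\[
w_se^{-O_s}\le\prod_{k\le s}G_k(X_k^u)\le w_se^{O_s},\qquad s\ge\ell.
\]
After $s$ steps the history has weight $\rho^s|u|+V_s$. Suppose $D_r$ occurs for some $r\ge\ell$, and let $s\ge r$ be the first step with a moderate history, which is a.s.\ finite. If $s>2r$, summing the weights gives $s\ell^2/2\le(\ell^2+N_s)/(1-\rho)$, so $N_s>n_*s$. In either case $E_s$ occurs. With $D=\bigcup_{r\ge\ell}D_r$, the Markov property and (\ref{typ}) give
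\[
W_t(u)\,\bQ_t^u(D)\le\sum_{s\ge\ell}e^{-c_0s/4}\,\bE w_s\,\sup_{|u'|\le\ell^2}W_{t+s}(u').
\]
Under the probability proportional to $w_s\bP$, the mean of $e^{V_s}$ is at most $e^{C\ell}$, as in Theorem \ref{tight}. Together with (\ref{typ}), this shows that $\{V_s\le\ell^2/2,\ O_s\le\epsilon s\}$ has probability at least $1/2$. Thus
\[
W_t(u)\ge\tfrac12e^{-\epsilon s}\,\bE w_s\,\inf_{|u'|\le\ell^2}W_{t+s}(u'),\qquad s\ge\ell .
\]
The induction hypothesis now yields
\begin{equation}\label{bad}
\bQ_t^u(D)\le2H\sum_{s\ge\ell}e^{(\epsilon-c_0/4)s}\le e^{-c\ell}.
\end{equation}

\emph{Step 3: splitting the likelihood.} Put $\underline G_k=1$ for $k>j-t$, and otherwise
\[
\log\underline G_k(x)=\inf_{x'}\Big\{\log G_k(x')+\frac{2\|h\|\bar Y_{t+k}}\delta\,(|x-x'|-\delta)^+\Big\}.
\]
This function is $C\ell$-Lipschitz, and
\[
\inf_{|x'-x|\le2\delta}G_k(x')\le\underline G_k(x)\le\inf_{|x'-x|\le\delta}G_k(x').
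\]
Define the measure
\[
\Psi^u=\prod_{k\le\delta\ell}(\inf G_k)\prod_{\delta\ell<k\le\ell}\underline G_k(Z_k)\prod_{k>\ell}G_k(X_k^u)\cdot\bP .
\]
Its first $\ell$ factors do not depend on $u$, and for moderate $u$
\begin{equation}\label{sand}
e^{-O_\ell}W_t(u)\bQ_t^u\le\Psi^u\le W_t(u)\bQ_t^u .
\end{equation}
By (\ref{bad}), $\Psi^u(1)\ge2W_t(u)/H$. Let $\varphi^u=1$, or let $\varphi^u=1+\phi^u$ if $t\le j-\ell$. We claim that for moderate $u,u'$,
\begin{equation}\label{mix}
\Psi^{u'}(\varphi^{u'})\ge\Psi^u(\varphi^u)-e^{-c\ell}W_t(u).
\end{equation}

To see this, expand
\[
\prod_{k>\ell}G_k=\sum_{S\subset(\ell,j-t]}\ \prod_{k\in S}(G_k-\underline G_k)\prod_{k>\ell,\,k\notin S}\underline G_k,
\]
with the factors evaluated at $X_k^u$. For a fixed configuration, the normalized terms form the law of a random set $S$. It contains each $k$ independently, with probability $1-\underline G_k/G_k\le\bar Y_{t+k}o_{4\delta}(Z_k)$. Off $D$, Chernoff's bound shows that $S$ fails to be sparse with probability at most $\sum_{s>\ell}e^{-\kappa s+2\epsilon s}$. Hence, by (\ref{bad}), removing $D$ and the non-sparse sets lowers $\Psi^u(\varphi^u)$ by at most $Ce^{-c\ell}W_t(u)$.

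For each sparse $S$ apply the map $T$ of Theorem \ref{shift}, and replace $u$ by $u'$. The factors with $k\in S$ are unchanged. By (\ref{heat}) and part (i) of that theorem,
\[
\sum_{k\le\ell}|Z_k\circ T-Z_k|+\sum_{k>\ell}|X_k^{u'}\circ T-X_k^u|+|\varphi^{u'}\circ T-\varphi^u|\le Ce^{-c\ell}.
\]
So the product of the factors $\underline G_k$ changes by a factor $\exp\{O(\ell e^{-c\ell})\}$. Using part (iii) and summing over $S$, we obtain (\ref{mix}).

Taking $\varphi=1$ gives $W_t(u')\ge(2/H-e^{-c\ell})W_t(u)\ge W_t(u)/H$. This completes the induction.

\emph{Step 4: contraction.} Let $\Omega_t$ be the oscillation of $f_t$ over moderate histories, let $t\le j-\ell$, and put $\bar\Psi^u=\Psi^u/\Psi^u(1)$. By (\ref{harnack}) and by (\ref{mix}) in both directions,
\[
|\bar\Psi^u(\phi^u)-\bar\Psi^{u'}(\phi^{u'})|\le CH^2e^{-c\ell}.
\]
By (\ref{sand}), $\bQ_t^u-H^{-1}\bar\Psi^u$ is a positive measure of mass $1-1/H$. Its density with respect to $\bQ_t^u$ depends only on the first $\ell$ steps. So under this measure we may replace $\phi^u$ by $f_{t+\ell}$ evaluated at the history after $\ell$ steps. That history is moderate off $D$. Therefore $\Omega_t\le(1-1/H)\Omega_{t+\ell}+CH^2e^{-c\ell}$, and
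\begin{equation}\label{contr}
\Omega_i\le2(1-1/H)^{\lfloor(j-i)/\ell\rfloor}+CH^3e^{-c\ell}.
\end{equation}

\emph{Step 5: choosing the scale.} Let $\ell_n=\ell_0+\lceil(\log n)/(2\epsilon)\rceil$ and $H_{ij}=4e^{\epsilon(\ell^*\vee\ell_n)}$. The bound on $W_i$ follows from (\ref{harnack}) with $\ell=\ell^*\vee\ell_n\vee\lceil|u|^{1/2}\rceil$.

If $\ell^*\le\ell_n$, use (\ref{contr}) with $\ell=\ell_n$. Then $H\le C\sqrt n$ and $\Omega_i\le Cn^{-c/\epsilon}$. For $|u|>\ell_n^2$ we have $2\le Cn^{-c/\epsilon}e^{|u|}$. So we may take $\Gamma_{ij}=Cn^{-c/\epsilon}$. If $\ell^*>\ell_n$, take $\Gamma_{ij}=2$. By (\ref{lstar}),
\[
\EE(H_{ij}^4\Gamma_{ij})^p\le Cn^{2p-cp/\epsilon}+Cn\sum_{\ell\ge\ell_n}e^{(4p\epsilon-c)\ell}.
\]
This is at most $Cn^{-2p}$ when $\epsilon$ is small enough in terms of $p$.\qed

Because Theorem \ref{forget} holds for all histories at once, it controls all parameters at once. Put
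\[
e_i(\theta)=|\lambda-\lambda_0|+\|h(X_i^\theta)-h(X_i^*)\|_{L^{3/2}(\pi_i^\theta)}.
\]

\begin{theorem}\label{tele}
For every $p\ge1$ there are random variables $K_{ij}$ with $\|K_{ij}\|_{L^p(\PP)}\le C(1+j-i)^{-2}$ such that, almost surely, for all $j$ and $\theta$,
\[
d(\Pi_j^\theta,\Pi_j^*)\le\pi_j^\theta\big(\|\tilde U_j^\theta-\tilde U_j^*\|\wedge2\big)+\sum_{i=1}^jK_{ij}\,e_i(\theta).
\]
\end{theorem}
\pf Let $\mu_i$ be the mean of $\phi(\tilde U_j^*)$ under the probability proportional to $\prod_{k\le i}\Lambda_k^\theta\prod_{i<k\le j}\Lambda_k^*\,\bP$. Then $\mu_0=\langle\Pi_j^*,\phi\rangle$, and the first term of the bound dominates $|\mu_j-\langle\Pi_j^\theta,\phi\rangle|$.

Fix $i$. Write $\pi=\pi_i^\theta$ and $J=\Lambda_i^*/\Lambda_i^\theta$. Let $W,f$ denote $W_i,f_i$ evaluated at the history at time $i$, whose weight is $V_i$. With primes marking a second copy, the Markov property gives
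\[
\mu_i-\mu_{i-1}=\frac{\pi(Wf)}{\pi(W)}-\frac{\pi(JWf)}{\pi(JW)}
=\frac{(\pi\otimes\pi)[WW'(J'-1)(f-f')]}{\pi(W)\,\pi(JW)}.
\]
Since $N_i-N_{i-1}\le V_i/\rho$, we have $|\log J|\le C(\bar Y_i+V_i)$ and
\[
|J-1|\le e^{C(\bar Y_i+V_i)}\big(|\lambda-\lambda_0|+|h(X_i^\theta)-h(X_i^*)|\big).
\]
Insert Theorem \ref{forget} with exponent $2p$. Use H\"older's inequality in the numerator, Jensen's inequality in the denominator, and then Theorem \ref{tight}. This gives
\[
|\mu_i-\mu_{i-1}|\le CH_{ij}^4\Gamma_{ij}e^{C\Xi_i}\,e_i(\theta).
\]
Take $K_{ij}=CH_{ij}^4\Gamma_{ij}e^{C\Xi_i}$ and sum over $i$.\qed

We now arrive at the main result.

\begin{theorem}\label{main}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] We have
\[
\lim_{\delta\to0}\ \sup_{j\ge1}\ \EE\sup_{|\theta-\theta_0|\le\delta}d(\Pi_j^\theta,\Pi_j)=0.
\]
Consequently (\ref{new}), and hence (\ref{old}), holds whenever $\hat\theta_n\to\theta_0$ in probability.
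\item[(ii)] Suppose also that $U_0$ is deterministic and $\phi_0\ne\delta_{\beta_0}$. Then there are a neighbourhood of $\theta_0$ and random variables $K_j$, with $\sup_j\EE K_j^p<\infty$ for all $p\ge1$, such that almost surely
\[
d(\Pi_j^\theta,\Pi_j)\le K_j\big(|\theta-\theta_0|+\omega(|\beta-\beta_0|)\big)
\]
for all $j$ and all $\theta$ in that neighbourhood.
\end{itemize}
\end{theorem}
\pf (i) Take $\nu=0$. Then $X_i^*=Z_i$ and $\|\tilde U_j^\theta-\tilde U_j^*\|\le\rho^j\|\tilde U_0\|+|\beta-\beta_0|V_j$. The variables $\sup_{|\theta-\theta_0|\le\delta}e_i(\theta)$ are bounded, and by Theorem \ref{osc}(ii) they tend to $0$ in $L^2$ as $i\to\infty$ and $\delta\to0$. Theorems \ref{tight}, \ref{osc}(ii) and \ref{tele} therefore give
\[
\EE\sup_{|\theta-\theta_0|\le\delta}d(\Pi_j^\theta,\Pi_j^*)\to0\qquad\mbox{as }j\to\infty\mbox{ and }\delta\to0\mbox{ jointly}.
\]
The supremum includes $\theta_0$, so $\Pi_j^*$ may be replaced by $\Pi_j$. Any finite set of times is handled by the continuity of $\theta\mapsto\Pi_j^\theta$. This proves the first assertion.

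Splitting according to whether $|\hat\theta_n-\theta_0|\le\delta$, we get $\sup_j\EE\,d(\Pi_j^{\hat\theta_n},\Pi_j)\to0$. The mean of $\Pi_j$ is the law of $U_j$, and these laws are tight. So, with probability close to one uniformly in $j$, $\Pi_j$ lies in a fixed compact set of probability measures. For $\phi\in C_b(\cX)$, the map $\Pi\mapsto\langle\Pi,\phi\rangle$ is bounded, and it is continuous uniformly at the points of that set. This gives (\ref{new}).

(ii) Take $\nu=U_0$, so that $\Pi_j^*=\Pi_j$ and $\|\tilde U_j^\theta-\tilde U_j^*\|\le|\beta-\beta_0|V_j$. For $t\le1$ we have the classical Gaussian bound $|\partial_yp_t(y,x)|\le Ct^{-1}e^{-c(x-y)^2/t}$. As $\phi_0$ is bounded or is a Dirac mass away from $\beta_0$, it gives $|\partial_\beta g_\beta(t)|\le Ct^{-1/2}$ for $\beta$ near $\beta_0$. Together with (\ref{heat}),
\[
|X_i^\theta-X_i^*|\le|\beta-\beta_0|\,\Sigma_i,\qquad\Sigma_i=CV_i+C\sum_{i-1<\tau<i}(i-\tau)^{-1/2}.
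\]
The modulus $\omega$ is subadditive, so $|h(X_i^\theta)-h(X_i^*)|\le(1+\Sigma_i)\,\omega(|\beta-\beta_0|)$. Under $\pi_i^\theta$, the releases of step $i$ have density at most $e^{C\bar Y_i}$ with respect to the Poisson law of intensity $\lambda$. Since $t^{-1/2}\in L^{3/2}(0,1)$, this and Theorem \ref{tight} give $\|\Sigma_i\|_{L^{3/2}(\pi_i^\theta)}\le e^{C\Xi_i}$. By Theorem \ref{tele}, the least admissible $K_j$ satisfies
\[
K_j\le e^{C\Xi_j}+\sum_{i\le j}K_{ij}e^{C\Xi_i}.
\]
Using that theorem with exponent $2p$, the right side is bounded in $L^p$ uniformly in $j$.\qed

\begin{remark}\rm
Under the hypotheses of Theorems \ref{est} and \ref{main}(ii), with $h$ H\"older of order $\varsigma\le1$,
\[
\frac1k\sum_{j=1}^kd(\Pi_j^{\hat\theta_n},\Pi_j)^2=O_P(n^{-\varsigma})\qquad\mbox{uniformly in }k.
\]
For Lipschitz $h$, the linear order in (\ref{rate}) cannot be improved in general. If $h=0$, then $\Pi_j^\theta$ is the prior law, and the mean of the test function $e^{-\|\cdot\|}$ has a nonzero derivative in $\lambda$.
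\end{remark}

\section{Concluding remarks}
Under (A1) and (A2), the filter with estimated source parameters approximates the optimal filter uniformly over an infinite horizon. This holds although the signal is not ergodic in total variation and the sensor need have no modulus of continuity. The mechanism is that the release times offer enough freedom to reproduce any sparse set of readings exactly.

Some restrictions remain. As in the theory of \cite{LXZ}, $h$ must be bounded, so the linear sensor of their simulations is not covered. The rate (\ref{rate}) is proved only for deterministic $U_0$ and $\phi_0\ne\delta_{\beta_0}$, and its dependence on $\beta$ is informative only for uniformly continuous $h$. We do not know whether (\ref{new}) extends to all bounded Borel $h$ when $g\not\equiv0$.

\end{document}
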